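\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Bias Correction for Gaussian Sketches\\ from Two Applications of Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bartan and Pilanci that a closed-form change of the regularization parameter removes the asymptotic bias of Gaussian sketched ridge regression when the data matrix has identical singular values. Their proof rests on the Marchenko--Pastur law. We give a short, self-contained proof that uses one rank-one update, one integration by parts, and Jensen's inequality twice. It needs no limit theorem, concentration inequality or variance estimate. It also gives more: the relative bias is at most $1/m$ for every sketch size $m$, and a nearby regularization parameter is exactly unbiased. The corresponding theorem for regularized Newton directions follows from the same lemma.
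\end{abstract}

\section{Introduction}

We study the bias of sketched solutions to regularized least squares problems. When many workers solve independently sketched copies of a problem, averaging their outputs reduces the variance and leaves the bias unchanged. \citet{BP20} showed that the bias can be removed by giving the workers a regularization parameter different from that of the original problem. This is the main result of their paper. It is stated there as Theorem~2 for ridge regression, with a counterpart, Theorem~4, for Newton directions.

For Gaussian sketches and identical singular values, symmetry reduces the bias to a single number, the mean of a diagonal entry of a random matrix. The whole difficulty is to locate this number. The usual method shows that certain random quantities concentrate, replaces them by their means, and solves the resulting equation in the limit. We show that concentration can be skipped. There are two exact identities in which the replacement can be made, and Jensen's inequality applies to them in opposite directions. The two resulting bounds differ only in that one has $m-1$ where the other has $m+1$.

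\subsection{Previous Work and Our Contributions}

Averaging of sketched ridge solutions with an unchanged regularization parameter was analyzed by \citet{WGM17}. \citet{BP20} derive their correction from the limiting trace of a Wishart resolvent, which they quote from \citet{LD20} and which is a form of the law of \citet{MP67}. The result reappears in \citet{BP23}. \citet{DBPM20} express the correction through the effective dimension and prove it exact for a different, determinantal, family of sketches. \citet{Rhee26} obtains an exactly unbiased penalty for volume sampling. For i.i.d.\ sketches and general spectra, see \citet{ZP23}, \citet{LPJBT24} and \citet{RZP24}. These three works use random matrix theory; the last obtains the correction quickly by invoking the local law of \citet{KY17}.

The shortest complete route to the theorem that we know of combines the argument of Bartan and Pilanci with a short proof of the Marchenko--Pastur law, such as that of \citet{Yas16}. That proof, which covers many non-Gaussian matrices as well, needs a rank-one update, martingale concentration of the resolvent trace, concentration of quadratic forms, and identification of the limit as a root of a quadratic equation. For Gaussian matrices one can instead integrate by parts and then bound a variance by the Poincar\'e inequality \citep{PS11}.

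Our contribution is a proof in which no fluctuation is estimated, no limit is taken and no quadratic equation is solved. Lemma~\ref{lem:main} replaces the Marchenko--Pastur law, and the corrected parameter is then read off from a linear equation. The explicit bound $1/m$ comes at no extra cost.

The individual tools are known. The symmetry argument and the independence of the sketches of orthogonal subspaces are used by \citet{BP20}. The rank-one identities are standard \citep{SB95,Yas16}, as is Gaussian integration by parts \citep{Stein81,PS11}. Closest in method is the work of \citet{MR22}, who use exchangeability, rank-one updates and convexity in place of concentration to bound the risk of ridge regression from above. The upper bound in Lemma~\ref{lem:main} is an argument of that kind. What is new, to our knowledge, is to pair it with integration by parts, where the variance term has the opposite sign and can be dropped to give a matching lower bound.

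\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ridge} states Lemma~\ref{lem:main} and the main result, Theorem~\ref{thm:ridge}, and compares it with the original statement. Section~\ref{sec:newton} covers the other three theorems of \citet{BP20}. All proofs are in the supplementary material, where Section~\ref{app:ridge} contains the complete proof of the main result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup and Notation}

Each of $q$ workers draws its own sketching matrix $S_k\in\R^{m\times n}$, independently of the others, and a master node averages the outputs. The data are deterministic, so expectations refer to the sketches only. As in \citet{BP20}, $\lambda_1$ regularizes the original problem and $\lambda_2$ the sketched ones. We write $X^+$ for the pseudoinverse of $X$.

\subsection{Gaussian Sketching Matrices}

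A Gaussian sketch $S$ has i.i.d.\ $\mathcal N(0,1/m)$ entries. If $U\in\R^{n\times d}$ has orthonormal columns, then $G=\sqrt m\,SU\in\R^{m\times d}$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $Sy$ whenever $U^Ty=0$. For $z>0$ let
\begin{equation}\label{eq:P}
P=(G^TG+zI_d)^{-1}G^TG=G^T(GG^T+zI_m)^{-1}G,
\end{equation}
and for $z=0$ let $P=G^+G$. For every orthogonal $Q$, the matrices $GQ$ and $G$ have the same law, so $Q^T\E[P]Q=\E[P]$. Hence
\begin{equation}\label{eq:p}
\E[P]=p(z)I_d,\qquad p(z)=\frac1d\,\E\sum_{i=1}^{\min(m,d)}\frac{\tau_i^2}{\tau_i^2+z},
\end{equation}
where the $\tau_i$ are the singular values of $G$, which are almost surely positive. By dominated convergence, $p(z)$ decreases continuously from $\min(m,d)/d$ to $0$ as $z$ runs over $[0,\infty)$. For $z>0$ we have $0<p(z)<1$.

We also use Gaussian integration by parts: if $g\sim\mathcal N(0,I_m)$ and $h:\R^m\to\R^m$ is smooth and bounded with bounded first derivatives, then
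\begin{equation}\label{eq:ibp}
\E[g^Th(g)]=\E[\operatorname{div}h(g)].
\end{equation}
This holds because the Gaussian density $\varphi$ satisfies $\nabla\varphi(g)=-g\varphi(g)$.

\section{Averaging for Regularized Least Squares}\label{sec:ridge}

Let $A\in\R^{n\times d}$, $b\in\R^n$, $\lambda_1>0$ and $\lambda_2\ge0$. The target and the output of worker $k$ are
\[
x^*=\arg\min_x\|Ax-b\|_2^2+\lambda_1\|x\|_2^2,\qquad
\hat x_k=\arg\min_x\|S_kAx-S_kb\|_2^2+\lambda_2\|x\|_2^2 .
\]
When $\lambda_2=0$ we take the minimizer of least norm, which is the limit of $\hat x_k$ as $\lambda_2\downarrow0$. The bias of $\hat x_k$ is governed by $p(z)$, which the following lemma locates.

\begin{lemma}\label{lem:main}
Let $m,d\ge1$ and $z>0$, and put $F_z(u)=du+\dfrac{zu}{1-u}$ for $0<u<1$. Then
\begin{equation}\label{eq:sandwich}
m-1\;\le\;F_z(p(z))\;\le\;m+1 .
\end{equation}
Consequently, if $s\in(0,1)$ satisfies $F_z(s)=m$, then $|p(z)/s-1|\le1/m$.
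\end{lemma}

\begin{theorem}[Bias correction for ridge regression]\label{thm:ridge}
Let $n\ge d$, let all singular values of $A$ equal $\sigma>0$, and let $S_k$ be a Gaussian sketch. Suppose that
\begin{itemize}
\item[(i)] $m>d$, or
\item[(ii)] $m\le d$ and $\lambda_1\ge\sigma^2(d/m-1)$.
\end{itemize}
Then the value
\begin{equation}\label{eq:lambda}
\lambda_2^*=\lambda_1-\frac dm\,\frac{\lambda_1}{1+\lambda_1/\sigma^2}
\end{equation}
is nonnegative, and the following hold.
\begin{itemize}
\item[(a)] For $\lambda_2=\lambda_2^*$ we have $\E[A(\hat x_k-x^*)]=\epsilon\,Ax^*$ for a scalar $\epsilon$ with $|\epsilon|\le1/m$.
\item[(b)] For some $\lambda_2\ge0$ with $|\lambda_2-\lambda_2^*|\le\lambda_1/m$, we have $\E[A(\hat x_k-x^*)]=0$ for every $b$.
\end{itemize}
If neither (i) nor (ii) holds and $x^*\ne0$, then no $\lambda_2\ge0$ gives zero bias.
\end{theorem}

Theorem~\ref{thm:ridge} contains Theorem~2 of \citet{BP20}, which asserts under the same hypotheses that the bias at $\lambda_2^*$ vanishes as $n\to\infty$. Two points in that statement need comment.

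\medskip\noindent\textit{Remark (the limit).}
The law of $G$ does not depend on $n$. The limit $n\to\infty$ must therefore be read as in the Marchenko--Pastur law on which the original proof relies, with $m$ and $d$ growing as well. That proof then shows that $\epsilon\to0$. Part (a) gives this whenever $m\to\infty$, uniformly in all other parameters. In absolute terms, the bias tends to zero whenever $\|Ax^*\|_2=o(m)$. Part (b) shows that the existence claim needs no limit at all.

\medskip\noindent\textit{Remark (a misprint).}
The formula printed in \citet{BP20} has $1$ in place of $\lambda_1$ in the last numerator of \eqref{eq:lambda}. The intended formula is \eqref{eq:lambda}, which solves the zero-bias equation in their proof. In their example with $\lambda_1=5$, $d/m=5$ and $\sigma=1$, it gives the value $5/6\approx0.833$ that they report, whereas the printed formula gives $25/6$. By \eqref{eq:sandwich} and \eqref{eq:linear} below, when $d/m$, $\lambda_1$ and $\sigma$ are fixed, no fixed $\lambda_2>0$ other than \eqref{eq:lambda} can make the relative bias vanish as $m\to\infty$.

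\subsection{Varying Sketch Sizes}

Suppose that worker $k$ has a sketch size $m_k$ satisfying (i) or (ii), and uses \eqref{eq:lambda} with $m=m_k$. By Theorem~\ref{thm:ridge}(a), the average $\bar x=\frac1q\sum_k\hat x_k$ has relative bias at most $\frac1q\sum_k1/m_k$. If each worker uses the parameter from part (b), then $\bar x$ is exactly unbiased.

\section{Distributed Newton Sketch}\label{sec:newton}

We now turn to methods that sketch the Hessian and keep the exact gradient $v\in\R^d$. Let $B\in\R^{n\times d}$ have full column rank; this is the Hessian factor written $H_t^{1/2}$ in \citet{BP20}. The exact and sketched directions are
\[
\Delta^*=(B^TB+\lambda_1I_d)^{-1}v,\qquad
\hat\Delta_k=(B^TS_k^TS_kB+\lambda_2I_d)^{-1}v,
\]
where the $S_k$ are Gaussian sketches.

\subsection{Regularized Problems}

Applying Lemma~\ref{lem:main} with a different $s$ gives Theorem~4 of \citet{BP20}, again with an explicit error in place of the limit.

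\begin{theorem}\label{thm:newton}
Let all singular values of $B$ equal $\sigma>0$, let $\lambda_1\ge0$, and take
\begin{equation}\label{eq:lambdaN}
\lambda_2=\frac{\lambda_1+\sigma^2\frac dm}{1+\frac dm\frac1{1+\lambda_1/\sigma^2}} .
\end{equation}
Then $\E[B(\hat\Delta_k-\Delta^*)]=\epsilon\,B\Delta^*$ with $|\epsilon|\le1/(d+m\lambda_1/\sigma^2)$.
\end{theorem}

\subsection{Unregularized Problems}

The remaining two theorems of \citet{BP20} do not involve the Marchenko--Pastur law. They follow from the classical inverse Wishart moments \citep[see, e.g.,][]{vR88}
\[
\theta_1=\frac m{m-d-1},\qquad\theta_2=\frac{m^2(m-1)}{(m-d)(m-d-1)(m-d-3)} .
\]
For completeness we derive both theorems, and the moments, by a standard argument for which we claim no novelty. Theorems~\ref{thm:ridge} and~\ref{thm:newton} do not depend on it.

\begin{theorem}\label{thm:unreg}
Let $\lambda_1=\lambda_2=0$, $m\ge d+4$, $\alpha\in\R$ and $\bar\Delta=\frac\alpha q\sum_{k=1}^q\hat\Delta_k$. Then $\E[\bar\Delta]=\alpha\theta_1\Delta^*$ and
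\[
\E\|B(\bar\Delta-\Delta^*)\|_2^2=\Big((\alpha\theta_1-1)^2+\frac{\alpha^2(\theta_2-\theta_1^2)}q\Big)\|B\Delta^*\|_2^2 .
\]
\end{theorem}

For $q=1$, the bias vanishes at $\alpha=1/\theta_1$ and the mean squared error is smallest at $\alpha=\theta_1/\theta_2$. This is their Theorem~3. For the iterative Hessian sketch, take $B=A$, $v=A^T(Ax_t-b)$ and $x_{t+1}=x_t-\bar\Delta$. Then $\Delta^*=x_t-x^*$, where $x^*$ is the least squares solution. With $\alpha=1/\theta_1$, one step multiplies $\|A(x_t-x^*)\|_2^2$ by $(\theta_2/\theta_1^2-1)/q$ in expectation. This is their Theorem~1.

\section{Conclusion}

We have derived the bias corrections of Bartan and Pilanci from the inequality \eqref{eq:sandwich}, each half of which is an exact identity followed by Jensen's inequality. The argument holds in every dimension and bounds the remaining bias explicitly. Like the original theorems, Theorems~\ref{thm:ridge} and~\ref{thm:newton} assume identical singular values, which is what makes the columns of the sketched matrix exchangeable. We do not know whether the known corrections for general spectra can also be proved without estimating fluctuations.

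\section{Supplementary Material}

\subsection{Proofs of Results in Section~\ref{sec:ridge}}\label{app:ridge}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Write $p=p(z)$. Let $g$ be the first column of $G$, and set
\[
R=(GG^T+zI_m)^{-1},\qquad M=(GG^T-gg^T+zI_m)^{-1},\qquad w=g^TMg .
\]
The matrix $M$ is independent of $g$, and $0\prec M\preceq I_m/z$. By \eqref{eq:P}, $P_{11}=g^TRg$ and $z\tr R=m-\tr P$. The Sherman--Morrison formula $R=M-Mgg^TM/(1+w)$ gives
\[
P_{11}=\frac w{1+w},\qquad
\delta:=\tr M-\tr R=\frac{g^TM^2g}{1+w}\in[0,1/z].
\]

\emph{Upper bound.} By Jensen's inequality for the convex function $u\mapsto u/(1-u)$,
\[
\frac{zp}{1-p}\le z\,\E\Big[\frac{P_{11}}{1-P_{11}}\Big]=z\,\E[w]=z\,\E[\tr M]=z\,\E[\tr R+\delta]\le m+1-dp .
\]

\emph{Lower bound.} Apply \eqref{eq:ibp}, conditionally on $M$, to $h(g)=Mg/(1+g^TMg)$:
\[
p=\E[g^Th(g)]=\E\Big[\frac{\tr M}{1+w}-\frac{2g^TM^2g}{(1+w)^2}\Big]=\E\big[(1-P_{11})(\tr R-\delta)\big].
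\]
Therefore
\[
zp\ge\E\big[(1-P_{11})(m-1-\tr P)\big]
=\E\Big[\Big(1-\frac{\tr P}d\Big)(m-1-\tr P)\Big]
\ge(1-p)(m-1-dp).
\]
The equality holds because permuting the columns of $G$ preserves its law and permutes the diagonal of $P$. The last step is Jensen's inequality for a convex quadratic function of $\tr P$. Dividing by $1-p$ completes the proof of \eqref{eq:sandwich}.

Finally, let $F_z(s)=m$, and note that $F_z(u)/u$ is increasing. If $p\ge s$, then $mp/s\le F_z(p)\le m+1$. If $p\le s$, then $mp/s\ge F_z(p)\ge m-1$. In both cases $|p/s-1|\le1/m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ridge}}]
We drop the index $k$. The matrix $A/\sigma$ has orthonormal columns, so $G=\sqrt m\,SA/\sigma$ has i.i.d.\ $\mathcal N(0,1)$ entries. Put
\[
z=\frac{m\lambda_2}{\sigma^2},\qquad s=\frac{\sigma^2}{\sigma^2+\lambda_1}\in(0,1).
\]
Then $\lambda_2^*=\lambda_1(1-sd/m)$, and the condition ``(i) or (ii)'' says exactly that $s\le m/d$, that is, $\lambda_2^*\ge0$.

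Write $b=Ax_0+b^\perp$ with $A^Tb^\perp=0$. Then $x^*=sx_0$ and, for $\lambda_2>0$,
\[
\hat x=Px_0+(A^TS^TSA+\lambda_2I_d)^{-1}(SA)^T\,Sb^\perp .
\]
The last term has mean zero, because $Sb^\perp$ is centered and independent of $SA$. So by \eqref{eq:p},
\begin{equation}\label{eq:mean}
\E[\hat x]=p(z)\,x_0=\frac{p(z)}s\,x^* .
\end{equation}
Since $s/(1-s)=\sigma^2/\lambda_1$, we also have
\begin{equation}\label{eq:linear}
F_z(s)=sd+\frac{m\lambda_2}{\lambda_1}=m+\frac m{\lambda_1}(\lambda_2-\lambda_2^*).
\end{equation}

Suppose that $s<m/d$, so that $\lambda_2^*>0$. At $\lambda_2=\lambda_2^*$ we have $F_z(s)=m$, and (a) follows from Lemma~\ref{lem:main} and \eqref{eq:mean}. For (b), note that $0<s<p(0)$, so $p(z)=s$ for some $z>0$ by continuity. The corresponding $\lambda_2$ gives zero bias by \eqref{eq:mean}, and $|\lambda_2-\lambda_2^*|\le\lambda_1/m$ by \eqref{eq:sandwich} and \eqref{eq:linear}.

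It remains to treat $s\ge m/d$, which forces $m<d$. In this case \eqref{eq:mean} also holds at $\lambda_2=0$, where $\hat x=Px_0+(SA)^+Sb^\perp$. Only the integrability of $G^+$ needs checking. The norm of its $i$th column is the reciprocal of the distance from row $i$ of $G$ to the span of the other rows. That distance is a $\chi$ variable with $d-m+1\ge2$ degrees of freedom, whose reciprocal has finite mean. Now if $s=m/d$, then $\lambda_2^*=0$ and $p(0)=s$, so $\lambda_2^*$ is exactly unbiased and both (a) and (b) hold. If $s>m/d$, then $p(z)\le m/d<s$ for all $z\ge0$, which proves the last assertion.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:newton}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:newton}}]
With $G=\sqrt m\,S_kB/\sigma$ and $z=m\lambda_2/\sigma^2$, we have $\hat\Delta_k=(I_d-P)v/\lambda_2$ and $\Delta^*=v/(\sigma^2+\lambda_1)$. Put $s=(1+\lambda_1/\sigma^2+d/m)^{-1}$. Then \eqref{eq:lambdaN} reads $\lambda_2=(\sigma^2+\lambda_1)(1-s)$, so
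\[
\E[\hat\Delta_k]=\frac{1-p(z)}{1-s}\,\Delta^*,\qquad
F_z(s)=s\Big(d+m+\frac{m\lambda_1}{\sigma^2}\Big)=m .
\]
By Lemma~\ref{lem:main},
\[
|\epsilon|=\frac{|p(z)-s|}{1-s}\le\frac s{m(1-s)}=\frac1{d+m\lambda_1/\sigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:unreg}}]
Let $W=G^TG/m$. As in \eqref{eq:p}, the means of $W^{-1}$ and $W^{-2}$ are multiples of $I_d$, so it suffices to compute their first diagonal entries. Write $G=[\,g\;\;K\,]$, $\beta=K^+g$ and $r=g-K\beta$. Since $G^Tr=\|r\|_2^2\,e_1$,
\[
W^{-1}e_1=\frac m{\|r\|_2^2}\begin{pmatrix}1\\-\beta\end{pmatrix}.
\]
Given $K$, the variables $\beta\sim\mathcal N(0,(K^TK)^{-1})$ and $\|r\|_2^2\sim\chi^2_{m-d+1}$ are independent. The first two inverse moments of this $\chi^2$ law are $1/(m-d-1)$ and $1/((m-d-1)(m-d-3))$. The first gives $\E[W^{-1}]=\theta_1I_d$. The same formula applied to $K$ gives $\E\|\beta\|_2^2=\E\tr(K^TK)^{-1}=(d-1)/(m-d)$. Hence
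\[
\E\|W^{-1}e_1\|_2^2=\frac{m^2}{(m-d-1)(m-d-3)}\Big(1+\frac{d-1}{m-d}\Big)=\theta_2,
\]
and $\E[W^{-2}]=\theta_2I_d$.

Now factor $B=UC$ with $U^TU=I_d$ and $C$ invertible, so that $\|Bx\|_2=\|Cx\|_2$ for all $x$. Let $y=C\Delta^*$. The vectors $C\hat\Delta_k=(U^TS_k^TS_kU)^{-1}y$ are independent copies of $W^{-1}y$, with mean $\theta_1y$ and total variance $(\theta_2-\theta_1^2)\|y\|_2^2$. The theorem is the bias--variance decomposition of their scaled average $C\bar\Delta$.
\end{proof}

\end{document}
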